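# A DIRECT PROOF OF THE LMI LOWER BOUND FOR MINIMUM DISTANCE PROBLEMS, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Keywords**: Minimum distance, Linear Matrix Inequalities (LMIs), Gram matrix, Homogeneous form.

## Abstract

Chesi, Tesi, Vicino and Genesio proposed to bound the distance from the origin to a polynomial surface from below by testing one LMI on each ellipsoidal level. As printed, their theorem is false. This note derives its valid forms from a single Rayleigh quotient inequality, with no auxiliary lemma. The first level at which the strict LMI fails is always a lower bound. The printed bound is valid if the defining polynomial takes a negative value on every level beyond the optimal one. This condition holds whenever the identity asserted in the original proof holds, and it is necessary in two variables. The single-LMI formula for two-term polynomials is recovered, and so is the optimality test, provided that the level tested is a lower bound.

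## 1 Introduction

Stability margins and ellipsoidal estimates of domains of attraction can be expressed as distances from a point to a polynomial surface, and computing them is generally a non-convex problem. Chesi, Tesi, Vicino and Genesio [1] attached an LMI to each level of the squared distance. Their main result, Theorem 1 of [1], asserts that the supremum of the feasible levels is at most the optimal value. The method was developed further in [2]-[4].

The proof in [1] starts at the bound and works towards the surface. It converts positivity on an ellipsoid into positivity of a form by rescaling, identifies the optimal value with the last level at which that form is nonnegative, parameterizes the matrices representing the form, and selects an optimal matrix at the extreme level. The second step fails in general, and so does the theorem (Examples 1 and 2). The unrestricted statement therefore cannot be proved.

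The purpose of this note is to prove what is true by a shorter route. We start at a point of the surface and evaluate the representing matrices there, which makes all four steps unnecessary. Local positive definiteness and the existence of optimizers are not needed for the bound either. The argument covers every instance in which the second step of [1] is correct. For the strict LMI it covers all instances.

The ingredients are not new. The homogenization and the LMIs come from [1], and our substitution is the easy half of its Lemma 1. Gram matrices of polynomials are classical [5]. Evaluating a matrix certificate on the constraint set is the standard justification of sum-of-squares and spectral bounds [6], [7]. Our contribution is the direct arrangement of the argument and an account of the hypotheses it needs.

Our comparison of proofs is with [1], since we have not consulted the full texts of [2]-[4]. As we recall them, the later treatments use an initial interval of levels and assume a sign change near a minimizer. This is essentially part ii) of our Theorem 1, and we claim no priority for that formulation.

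Section 2 sets up the problem, and Section 3 proves the bound. Section 4 treats optimality. Section 5 gives examples, and Section 6 concludes.

### Notation.

$R_0^n$: $R^n\setminus\{0\}$;

$A'$, $A\otimes B$: transpose, Kronecker product;

$A>0$ ($A\ge0$): positive definite (semidefinite) symmetric matrix;

$\lambda_{min}[A]$, $\lambda_{max}[A]$: extreme eigenvalues of a symmetric matrix;

$\|\cdot\|$: euclidean norm;

$x^{\{m\}}$: vector of all monomials of degree $m$ in $x$, which is nonzero for $x\neq0$.

For sets of positive numbers, $\inf\emptyset=+\infty$ and $\sup\emptyset=0$.

## 2 Problem formulation and preliminaries

We work with the canonical problem of [1].

### Problem I.

Let $u$ be a positive definite quadratic form on $R^n$. Let $w=\sum_{k=0}^m v^{(2k)}$, where $m\ge1$ and $v^{(2k)}$ is a form of degree $2k$, and suppose that $w$ has a zero in $R_0^n$. Find

$$c^*=\inf\{u(x): x\in R_0^n,\ w(x)=0\}. \tag{1}$$

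An arbitrary polynomial constraint $p(x)=0$ is brought to this form by taking $w(x)=p(x)p(-x)$. The optimal value is unchanged because $u(-x)=u(x)$.

In [1], $w$ is also required to be *locally positive definite*, meaning that its form of lowest degree is positive definite. We impose this only where stated.

### Definition 1.

A *Gram matrix* of a form $f$ of degree $2m$ is a symmetric matrix $\Omega$ such that $f(x)={x^{\{m\}}}'\,\Omega\,x^{\{m\}}$ for all $x$.

Gram matrices exist, since each monomial of degree $2m$ is a product of two monomials of degree $m$.

### Definition 2.

For $c>0$, let $\mathcal G(c)$ be the set of Gram matrices of the form

$$\hat w(x;c)=\sum_{k=0}^m v^{(2k)}(x)\left(\frac{u(x)}{c}\right)^{m-k}, \tag{2}$$

and put

$$\mu(c)=\sup_{\Omega\in\mathcal G(c)}\lambda_{min}[\Omega]. \tag{3}$$

The affine space $\mathcal G(c)$ is the family written $\Omega_{2m}(c;\alpha)$ in [1], and condition (20) of that paper reads $\mu(c)\ge0$. The strict LMI is the condition $\mu(c)>0$.

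## 3 The LMI lower bound

Three levels can be extracted from $\mu$:

$$c_0=\inf\{c>0:\mu(c)\le0\},\qquad c_1=\inf\{c>0:\mu(c)<0\},\qquad \hat c=\sup\{c>0:\mu(c)\ge0\}. \tag{4}$$

They satisfy $c_0\le c_1\le\hat c$. The last is the bound printed in [1]. The middle one is what results from increasing $c$ until the test of [1] first fails.

**Theorem 1.**

For every $x\in R_0^n$,

$$w(x)\ \ge\ \mu(u(x))\,\|x^{\{m\}}\|^2. \tag{5}$$

Consequently:

- i) $c_0\le c^*$;
- ii) $c_1\le c^*$, provided that

$$\inf\{u(x):x\in R_0^n,\ w(x)<0\}\le c^*; \tag{A}$$

- iii) $\hat c\le c^*$, provided that

$$\text{for each } c>c^* \text{ there is an } x \text{ with } u(x)=c \text{ and } w(x)<0. \tag{B}$$

Proof. At $c=u(x)$, all the weights in (2) equal one. Hence every $\Omega\in\mathcal G(u(x))$ satisfies

$$w(x)={x^{\{m\}}}'\,\Omega\,x^{\{m\}}\ \ge\ \lambda_{min}[\Omega]\,\|x^{\{m\}}\|^2, \tag{6}$$

and taking the supremum over $\Omega$ gives (5). Thus $w(x)=0$ forces $\mu(u(x))\le0$, which is i). Likewise $w(x)<0$ forces $\mu(u(x))<0$, which gives ii) and iii). ■

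The proof of the main result is now complete. The rest of this section shows that no valid part of the original argument has been given up.

**Remark 1.**

The proof in [1] asserts, in its equations (22)-(23), that

$$c^*=\sup\{c:\hat w(x;c)\ge0\ \ \forall x\}.$$

Whenever this is true, (B) holds. Indeed, for $c>c^*$ the form $\hat w(\cdot\,;c)$ is then negative at some point. By homogeneity we may take that point on the level $u=c$, where $\hat w=w$.

Condition (A) is weaker than (B). It holds if $w$ takes negative values arbitrarily near a minimizer of (1), for instance if $\nabla w\ne0$ at that minimizer.

**Remark 2.**

For $n=2$, conditions (A) and (B) are also necessary for the respective conclusions. If $w\ge0$ on the level $u=c$, then $\hat w(\cdot\,;c)$ is a nonnegative binary form. Such a form is a sum of squares, as one sees by factoring it over the complex numbers, so it has a Gram matrix $\Omega\ge0$. Together with (5), this shows that $\mu(c)<0$ exactly when $w$ is negative somewhere on the level $u=c$. Hence $c_1\le c^*$ is equivalent to (A), and $\hat c\le c^*$ is equivalent to (B).

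To compare the three levels we use a standard tensor construction (compare [7, Section 3.2]).

**Lemma 1.**

A product of $m$ positive definite quadratic forms has a positive definite Gram matrix.

Proof. Let the factors be $x'Q_ix$ with $Q_i>0$, and write $x\otimes\cdots\otimes x=Kx^{\{m\}}$. Each row of $K$ has exactly one nonzero entry and no column vanishes, so $K$ has full column rank. The required matrix is $K'(Q_1\otimes\cdots\otimes Q_m)K$. ■

The next result shows that passing to the strict LMI generically costs nothing.

**Proposition 1.**

Let $\mu_t$, $c_0(t)$ and $c_1(t)$ be defined by (2)-(4) with $w+t$ in place of $w$. Then $c_0(t)=c_1(t)$ for all but countably many real $t$.

Proof. Let $D>0$ be a Gram matrix of $u^m$. Raising the constant from $s$ to $t>s$ translates $\mathcal G(c)$ by $(t-s)c^{-m}D$. Since $\mu_s(c)$ is finite by (5), we get $\mu_t(c)>\mu_s(c)$ for all $c>0$. So $\mu_t(c)\le0$ implies $\mu_s(c)<0$, and therefore $c_1(s)\le c_0(t)$. The open intervals $(c_0(t),c_1(t))$ are thus pairwise disjoint, and only countably many can be nonempty. ■

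Finally, consider the two-term class of [1]:

$$w=v^{(2l)}+v^{(2m)},\qquad l\in\{0,1\},\quad l<m,\quad v^{(2l)}\text{ positive definite}. \tag{7}$$

By Lemma 1, the form $v^{(2l)}u^{m-l}$ has a Gram matrix $M_0>0$. For this class the printed statement holds as it stands, and one LMI problem gives the bound, as in Theorem 2 of [1].

**Theorem 2.**

Let $w$ be as in (7), and put

$$\sigma=\inf_M\lambda_{max}\left[-M_0^{-1/2}MM_0^{-1/2}\right], \tag{8}$$

where $M$ ranges over the Gram matrices of $v^{(2m)}$. Then $\sigma>0$ and

$$c_0=c_1=\hat c=\sigma^{1/(l-m)}\le c^*. \tag{9}$$

Proof. The elements of $\mathcal G(c)$ are the matrices $c^{l-m}M_0+M$. Therefore

$$\mu(c)=\sup_{\Omega\in\mathcal G(c)}\min_{z\ne0}\frac{z'\Omega z}{z'z},\qquad c^{l-m}-\sigma=\sup_{\Omega\in\mathcal G(c)}\min_{z\ne0}\frac{z'\Omega z}{z'M_0z}.$$

The two quotients differ by a factor lying between $\lambda_{min}[M_0]>0$ and $\lambda_{max}[M_0]$. Hence $\mu(c)$ and $c^{l-m}-\sigma$ have the same sign, zero included. At a zero $x\neq0$ of $w$, inequality (5) gives $\sigma\ge u(x)^{l-m}>0$. Since $c^{l-m}$ is strictly decreasing, all three levels equal $\sigma^{1/(l-m)}$, and Theorem 1 i) applies. ■

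## 4 Optimality of the lower bound

The equality in (6) also yields the kernel test of [1, Theorem 3]. The level being tested must already be known to be a lower bound.

**Theorem 3.**

Let $w$ be locally positive definite, let $0<\bar c\le c^*$, and let $\Omega\in\mathcal G(\bar c)$ satisfy $\Omega\ge0$. The following are equivalent:

- i) $\bar c=c^*$;
- ii) there is an $x$ with $u(x)=\bar c$ and $\Omega x^{\{m\}}=0$.

Proof. Since $w>0$ on a punctured neighbourhood of the origin, its zeros in $R_0^n$ form a closed subset of $R^n$, and the infimum (1) is attained. As $\bar c\le c^*$, statement i) holds exactly when $w$ has a zero on the level $u=\bar c$. On that level $w(x)=\|\Omega^{1/2}x^{\{m\}}\|^2$, which vanishes exactly when $\Omega x^{\{m\}}=0$. ■

## 5 Examples

In the first two examples $n$ is arbitrary, $u(x)=\|x\|^2$ and $w=g(u)$, where $g$ is a cubic with $g(0)>0$. All the assumptions of [1] are then satisfied.

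Here $\hat w(x;c)=g(c)c^{-3}u(x)^3$, so $g(c)c^{-3}D\in\mathcal G(c)$ for a Gram matrix $D>0$ of $u^3$. This bounds $\mu(c)$ from below, and (5) bounds it from above. The two bounds show that $\mu(c)$ has the same sign as $g(c)$.

**Example 1.** Take $g(c)=(1-c)(2-c)(3-c)$. The test of [1] is passed exactly for $c\in(0,1]\cup[2,3]$, so

$$c_0=c_1=c^*=1,\qquad \hat c=3.$$

This contradicts the printed Theorem 1 of [1], even though $\nabla w\neq0$ on the whole surface. Moreover $0\in\mathcal G(3)$, so the kernel test is passed at the wrong level $3$. The hypothesis $\bar c\le c^*$ in Theorem 3 is therefore needed.

**Example 2.** Take $g(c)=(1-c)^2(2-c)$. The test of [1] is passed exactly for $c\in(0,2]$, so

$$c_0=c^*=1,\qquad c_1=\hat c=2.$$

Stopping at the first failure is thus not enough to repair the printed theorem. The strict LMI gives the exact value.

**Example 3.** Take $u=x_1^2+x_2^2$ and $w=1-x_1^2x_2^2$, which is of the form (7). With $x^{\{2\}}=(x_1^2,x_1x_2,x_2^2)'$ and $\tau=c^{-2}$, the set $\mathcal G(c)$ consists of the matrices

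$$\begin{bmatrix}\tau&0&-a\\0&2\tau+2a-1&0\\-a&0&\tau\end{bmatrix},\qquad a\in R.$$

One of them is positive definite exactly when $\tau>1/4$, so $c_0=2\le c^*$. For $\tau=a=1/4$ the matrix is positive semidefinite and annihilates $(1,1,1)'$. This vector is $x^{\{2\}}$ for $x=(1,1)'$, where $u(x)=2$. Theorem 3 gives $c^*=2$.

## 6 Conclusion

The LMI lower bound of [1] is false without qualification, and its valid forms all follow from inequality (5). With the strict LMI and the first failing level, it holds for every instance. With the printed definition, it holds under condition (B), which the original proof uses implicitly and which is necessary in two variables. In each case the proof consists of one substitution and one eigenvalue estimate.

## References

- [1] G. Chesi, A. Tesi, A. Vicino, R. Genesio, "On convexification of some minimum distance problems," *Proc. European Control Conference*, Karlsruhe, 1999.
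- [2] G. Chesi, A. Tesi, A. Vicino, R. Genesio, "An LMI approach to constrained optimization with homogeneous forms," *Systems & Control Letters*, vol. 42, pp. 11-19, 2001.
- [3] G. Chesi, A. Garulli, A. Tesi, A. Vicino, "Solving quadratic distance problems: an LMI-based approach," *IEEE Transactions on Automatic Control*, vol. 48, pp. 200-212, 2003.
- [4] G. Chesi, A. Garulli, A. Tesi, A. Vicino, *Homogeneous Polynomial Forms for Robustness Analysis of Uncertain Systems*, Springer, 2009.
- [5] M. D. Choi, T. Y. Lam, B. Reznick, "Sums of squares of real polynomials," *Proceedings of Symposia in Pure Mathematics*, vol. 58, part 2, pp. 103-126, 1995.
- [6] P. A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, Ph.D. thesis, California Institute of Technology, 2000.
- [7] E. Moreno, V. Chandrasekaran, "Spectral methods for polynomial optimization," arXiv:2507.16272, 2025.
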